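\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\TV}{TV}

\title{Deterministic Metric Distortion of Compressed Rankings:\\ A Threshold at 4}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A full ranking of $n$ candidates takes $\Theta(n\log n)$ bits and allows deterministic metric distortion $3$. We determine what is lost when this ballot is compressed, over all deterministic one-round mechanisms in which a ballot is a fixed function of the voter's ranking. As $n\to\infty$, there is a threshold at distortion $4$. Every constant below $4$ requires $\Omega(n\log n)$ bits per voter, however the ballot is designed. In contrast, $O(n\log\log n)$ bits achieve distortion $4+o(1)$: each voter ranks a vanishing fraction of the candidates and sorts the rest into polylogarithmically many tiers. We also show that, in this model, distortion $3$ tolerates no compression at all. If even two of the $n!$ rankings produce the same ballot, the distortion exceeds $3.41$.
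\end{abstract}

\noindent\textbf{Keywords:} Computational social choice, Metric distortion, Communication complexity, Ballot design

\section{Introduction}

A voting mechanism must choose a good candidate from an incomplete description of what the voters want. The \emph{distortion} framework of Procaccia and Rosenschein~\cite{PR} measures the resulting loss. In its metric version~\cite{ABEPS}, voters and candidates occupy an unknown metric space, and we compare the total distance from the voters to the winner with their total distance to the best candidate. When voters submit full rankings, the best ratio that a deterministic mechanism can guarantee is $3$~\cite{ABEPS,GHS}.

Full rankings are a heavy demand, so it is natural to ask how much of a ranking is needed. Sun and Zhu~\cite{SZ} recently found the exact distortion of top-$2$ ballots for every number of candidates $n$. One of their values is especially suggestive. With $n=4$, a top-$2$ ballot omits only the order of the last two candidates, and yet the optimal distortion rises from $3$ to $1+2\sqrt2$. This could be a defect of truncation, to be avoided by discarding different information. It could also be a cost that every shorter ballot must pay.

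Table~\ref{tab:example} shows why the second possibility is plausible. Divide the candidates into four groups and the voters into two equal sides. Each side ranks one group first, using all cyclic shifts of that group equally often, and leaves the order within another group unspecified. If $w\in U_1$ wins, let $c$ be its cyclic predecessor. There is a consistent metric in which almost every voter is at distance $1$ from $c$, while the distance to $w$ is $5$ on side~1 and almost always $3$ on side~2. The ratio approaches $4$ as $U_1$ grows. The same holds for $U_2$, and the candidates in $P_1\cup P_2$ are worse.

\begin{table}[htb]
\centering
\caption{Ballots that force distortion close to $4$. Braces mark an unspecified order.}
\label{tab:example}
\begin{tabular}{@{}ll@{}}
\toprule
Side 1 & $U_2\succ P_1\succ\{U_1\}\succ P_2$\\
Side 2 & $U_1\succ P_2\succ\{U_2\}\succ P_1$\\
\bottomrule
\end{tabular}
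\end{table}

We show that a version of this election exists for every ballot format with $o(n\log n)$ bits, and that a simple format admits no essentially worse election.

\subsection{Our results}

We work in the model of Kempe~\cite{Kempe}. Each voter applies a common function to her ranking and sends the result, once, to a deterministic mechanism. Let $B_b(n)$ be the best worst-case distortion achievable with $n$ candidates and $b$ bits per voter, optimizing over both the function and the mechanism. Logarithms are base $2$ unless indicated.

\begin{theorem}\label{thm:main}
For deterministic one-round mechanisms with ordinal ballots:
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is $c_\epsilon>0$ such that $B_b(n)\ge4-\epsilon$ whenever $n$ is sufficiently large and $b\le c_\epsilon n\log n$.
\item[(b)] If $n$ is sufficiently large and $b\ge4n\log\log n$, then $B_b(n)\le4+20/\log n$.
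\end{enumerate}
In particular, $B_b(n)\to4$ whenever $4n\log\log n\le b=o(n\log n)$.
\end{theorem}

In this range of $b$, the best earlier lower bound that we know of is the full-ranking bound of $3$. The best earlier upper bound that we know of comes from top-$k$ ballots~\cite{Kempe,AFP}; it is $O(n\log n/b)$, which is unbounded.

Our upper bound uses \emph{$(k,\beta)$-tiered ballots}. A voter ranks her top $k$ candidates, then lists her next $\beta$ candidates without ordering them, then the next $\beta$, and so on. Only the ratio $\beta/k$ enters the guarantee.

\begin{theorem}\label{thm:tiers}
Let $1\le k\le n$ and $\beta\ge1$ be integers with $\delta:=\sqrt{8\beta/k}\le\frac14$. Every profile of $(k,\beta)$-tiered ballots has a candidate of distortion at most $4+20\delta$, and such a candidate can be found in polynomial time.
\end{theorem}

At the other end of the scale, a jump like the one found by Sun and Zhu occurs for every $n$ and for every way of losing information.

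\begin{theorem}\label{thm:lossy}
If an ordinal ballot format assigns the same ballot to two different rankings, then every deterministic one-round mechanism using it has distortion at least $1+2\lambda>3.41$, where $\lambda$ is the positive root of $\lambda^3+\lambda^2-\lambda-2$.
\end{theorem}

Table~\ref{tab:summary} collects the consequences. Theorem~\ref{thm:main} also has a reading in terms of a voter's effort. The ballot in part~(b) can be filled in with $O(n\log\log n)$ pairwise comparisons, by repeated linear-time selection. By part~(a), a common questionnaire needs $\Omega(n\log n)$ comparisons to achieve any constant below $4$, even if it adapts to the voter's own answers.

\begin{table}[htb]
\centering
\caption{Bits per voter needed for a fixed distortion guarantee $D$ in the model above.}
\label{tab:summary}
\begin{tabular}{@{}lccc@{}}
\toprule
Guarantee & $3\le D\le3.41$ & $3.41<D<4$ & $D>4$\\
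\midrule
Bits & exactly $\lceil\log n!\rceil$ & $\Theta(n\log n)$ & $O(n\log\log n)$\\
\bottomrule
\end{tabular}
\end{table}

For the lower bound of $4$, we observe that a ranking carries information at about $\log n$ scales. A short ballot must say almost nothing at most of them, and we hide the election of Table~\ref{tab:example} at a random scale. For the upper bound, we suppose that every candidate loses badly to some challenger and follow the sequence of challengers. We start at a candidate selected by a veto process, and exhibit an invariant that prevents the sequence from closing into a cycle.

\subsection{Related work}

\paragraph{Full and truncated rankings.}
Anshelevich et al.~\cite{ABEPS} proved the lower bound of $3$. It was matched by Gkatzelis, Halpern and Shah~\cite{GHS}, and then by the Plurality Veto rule of Kizilkaya and Kempe~\cite{KK}. For top-$k$ ballots, Kempe~\cite{Kempe} proved a lower bound of $2n/k-1$, and Anagnostides, Fotakis and Patsilinakos~\cite{AFP} proved an upper bound of $6n/k+1$. Sun and Zhu~\cite{SZ} settled $k=2$ by assigning a two-valued biased metric to each candidate and studying the resulting patterns. Our proof of Theorem~\ref{thm:lossy} adapts one of their path patterns to arbitrary formats.

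\paragraph{Communication.}
Kempe~\cite{Kempe} proved $B_b(n)\ge(2n-4)/b-1$, and pointed out that this says nothing when $b$ lies between $n$ and $n\log n$. Other work lets the questions depend on the voter or on earlier rounds~\cite{EHM,CCW}. For example, Frank and Peters~\cite{FP} obtain distortion $2+\sqrt5$ from approval ballots cast after a plurality poll. Mandal et al.~\cite{MPSW} study communication when voters know cardinal utilities. Our lower bounds do not apply to those models.

\paragraph{Techniques.}
We use the biased metrics of Charikar and Ramakrishnan~\cite{CR} and integrate over their level sets, as in~\cite{CRWW}. Our starting candidate comes from a fractional version of $k$-Approval Veto~\cite{KK,KK25}, stopped early. Comparing two candidates through a proxy, and carrying that comparison around a cycle, is the method behind the Unblanketed Set of Charikar, Ramakrishnan, Tan and Wang~\cite{CRTW} and its refinement by Lin and Wang~\cite{LW}. Those rules have distortion below $4$, but they need all pairwise vote counts, which tiered ballots do not determine. Our lower bound uses the superadditivity of information over independent coordinates, a standard tool in communication complexity~\cite{BJKS}.

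\section{Preliminaries}

There is a set $\C$ of $n$ candidates and a finite set $V$ of voters. Probabilities and expectations involving $v$ refer to a uniformly random voter. A \emph{ballot format} is a function from the $n!$ rankings of $\C$ to a set of ballots. It uses $b$ bits if it takes at most $2^b$ values. A \emph{profile} $\sigma$ specifies one ballot for each voter.

A pseudometric $d$ on $V\cup\C$ is \emph{consistent} with $\sigma$ if each voter $v$ has a ranking that produces her ballot and is nondecreasing in $d(v,\cdot)$. We refer to pseudometrics simply as metrics. The social cost of $a\in\C$ is $C_d(a)=\E[d(v,a)]$.

\begin{definition}[Distortion]
The distortion of a candidate $w$ on a profile $\sigma$ is
\[
\mathscr D_\sigma(w)=\sup_{d\text{ consistent with }\sigma}\ \frac{C_d(w)}{\min_c C_d(c)},
\]
where $0/0=1$ and a positive number divided by $0$ is infinite. The optimal distortion of a format is $\sup_\sigma\min_w\mathscr D_\sigma(w)$, over profiles with any number of voters. Its minimum over $b$-bit formats is $B_b(n)$.
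\end{definition}

Throughout, $a\succeq_v a'$ means that $a\succ_v a'$ or $a=a'$. Both lower bounds use the following construction.

\begin{lemma}[Biased metrics~\cite{CR}; see also~\cite{SZ}]\label{lem:biased}
Fix a full ranking for each voter, a vector $x\in\mathbb R_{\ge0}^{\C}$ with $x_c=0$, and a candidate $w$. Put
\[
2y_v=\max_{a\succeq_v a'}(x_a-x_{a'}),\qquad z_v=\min_{a:\,w\succeq_v a}x_a.
\]
There is a metric consistent with these rankings in which $d(v,c)=y_v$ and $d(v,w)=y_v+z_v$ for all $v$. In it, the ratio of social costs is $1+2\,\E[z_v]/\E[2y_v]$.
\end{lemma}

When the mechanism sees only ballots, we may choose the underlying rankings, as well as $x$, separately for each possible winner.

\section{A simple bound for every lossy format}

\begin{proof}[Proof of Theorem~\ref{thm:lossy}]
Let $\pi\ne\pi'$ produce the same ballot. Let $P$ be their longest common prefix, followed by $a$ in $\pi$ and by $a'$ in $\pi'$. Let $Q$ contain all other candidates.

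If $P$ is empty, give every voter this ballot. Any winner differs from one of $a,a'$. All voters may be located at that candidate, with the other candidates at distance $1$, so the distortion is infinite.

Otherwise use three groups of voters. The first has ranking $a\succ a'\succ P\succ Q$, and the second has ranking $a'\succ P\succ a\succ Q$, with any fixed orders inside $P$ and $Q$. The third casts the ambiguous ballot. Their proportions are
\[
\mu_1=\frac1{1+\lambda},\qquad \mu_2=1-\frac{\lambda^2}{1+\lambda},\qquad \mu_3=1-\frac{\lambda^3}{1+\lambda}.
\]
These sum to $1$ by the equation for $\lambda$, and are positive since $1.205<\lambda<1.206$. Apply Lemma~\ref{lem:biased} with $x\in\{0,1\}^{\C}$ chosen as follows.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Winner & Zeros of $x$ & Third group's ranking & Lower bound on $\E[z_v]/\E[2y_v]$\\
\midrule
$a$ & $P\cup\{a'\}$ & $\pi'$ & $(1-\mu_1)/\mu_1$\\
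$a'$ & $\{a\}$ & $\pi$ & $(1-\mu_2)/(1-\mu_1)$\\
any other & $\{a'\}$ & either & $(1-\mu_3)/(1-\mu_2)$\\
\bottomrule
\end{tabular}
\end{center}
All three bounds equal $\lambda$. Rational approximations of the proportions give finite profiles that approach them.
\end{proof}

\section{A lower bound of 4 for short ballots}

Fix a $b$-bit format and an integer $r\ge2$. A \emph{layout} is a partition of $\C$ into $U_1,U_2,P_1,P_2$, where $U_1$ and $U_2$ have size $r$ and are cyclically ordered. For $i\in\{1,2\}$ write $i'=3-i$. There are $r$ voters on side $i$, one for each cyclic shift of $U_{i'}$.

We cannot ask for a ballot that leaves a consecutive group unordered, as in Table~\ref{tab:example}. A format could use a few bits per position to detect all local permutations. The following weaker ambiguity is enough.

\begin{definition}[Flexible ballots]
A ballot is \emph{flexible} for a voter on side $i$ if, for every $Z\subseteq U_i$, it is produced by a ranking that
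\begin{itemize}
\item begins with her cyclic shift of $U_{i'}$,
\item places all of $U_i\setminus Z$ before all of $Z\cup P_{i'}$, and
\item places all of $P_i$ before all of $Z$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:flexible}
If all $2r$ voters cast flexible ballots, every candidate has distortion at least $4-\frac5{2r+1}$.
\end{lemma}

\begin{proof}
Suppose $w\in U_i$, and let $c$ be its cyclic predecessor. Set $x_c=0$, set $x=2$ on $\{w\}\cup P_{i'}$, and set $x=1$ elsewhere. Give the voters on side $i$ their rankings for $Z=\{w\}$. Everything after $w$ has value $2$, and nothing before $c$ does, so $z_v=2$ and $2y_v\le1$. Give the voters on side $i'$ any of their rankings from the definition. These begin with the shifts of $U_i$. In $r-1$ of them $c$ precedes $w$, so $z_v\ge1$ and $2y_v\le1$. The remaining voter has $z_v\ge0$ and $2y_v\le2$. Lemma~\ref{lem:biased} gives distortion at least
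\[
1+2\cdot\frac{3r-1}{2r+1}=4-\frac5{2r+1}.
\]

Now suppose $w\in P_{i'}$. Set $x=0$ on $U_i$ and $x=1$ elsewhere, and use $Z=\emptyset$ for all voters. Every voter has $z_v=1$ and $2y_v\le1$, and the voters on side $i'$ have $y_v=0$. The distortion is at least $5$.
\end{proof}

We choose the layout at random. Let $N=n-r$ and $T=\lfloor\frac12\log_3N\rfloor$. Draw a scale $e\in\{0,\dots,T-1\}$ uniformly, put $K=3^e$, and draw $\kappa\in\{1,\dots,K\}$ uniformly. Choose $U_1,U_2$ as uniformly random disjoint ordered $r$-tuples. Put each other candidate in $P_1$ independently with probability $(\kappa-\frac12)/K$, and in $P_2$ otherwise. Replacing $\kappa$ by $K+1-\kappa$ shows that this distribution is symmetric in the two sides.

\begin{lemma}\label{lem:information}
For each of the $2r$ voters, the probability that she has no flexible ballot is at most $2^{r+1}\sqrt{6^r\vartheta}$, where $\vartheta=O_r\bigl(\frac b{n\log n}\bigr)+o(1)$ as $n\to\infty$, uniformly over formats.
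\end{lemma}

\begin{proof}
By symmetry, take a voter on side~1, and condition on the tuple $U_2$.

\emph{A random ranking.}
Give the other $N$ candidates independent uniform points in $[0,1)$. Rank them in increasing order of their points, after the voter's shift of $U_2$, and let $Y$ be the resulting ballot. At scale $e$, divide $[0,1)$ into $K$ equal cells. Let $\Gamma_a$ be the cell of candidate $a$, and let $X_a$ record whether its point lies in the left, middle or right third of that cell. Give $a$ a label $\Lambda_a$, equal to $1$ on the left, $2$ on the right, and an independent fair choice in the middle.

The pair $(\Gamma,X)$ at one scale is equivalent to $\Gamma$ at the next. By the chain rule, the mutual informations $I(Y;X\mid\Gamma)$ sum over the scales to at most $H(Y)\le b$. The labels are independent of $Y$ given $(\Gamma,X)$, so $I(Y;X\mid\Lambda,\Gamma)\le I(Y;X,\Lambda\mid\Gamma)=I(Y;X\mid\Gamma)$. Therefore
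\begin{equation}\label{eq:scales}
\E_e\,I(Y;X\mid\Lambda,\Gamma)\le b/T.
\end{equation}

For an $r$-set $U$, put $\iota(U,\gamma)=I(Y;X_U\mid\Lambda,\Gamma=\gamma)$. The $X_a$ are independent given $(\Lambda,\Gamma)$. Hence, for any fixed ordering of the candidates,
\[
\iota(U,\gamma)\le\sum_{a\in U}I(Y;X_a\mid X_{<a},\Lambda,\Gamma=\gamma).
\]
Suppose that no cell of $\gamma$ has more than $2N/K$ candidates. Then each candidate belongs to at most $(2N/K)^{r-1}$ of the $r$-sets that lie within a single cell, and so
\begin{equation}\label{eq:cells}
\sum_{U\text{ within one cell}}\iota(U,\gamma)\le(2N/K)^{r-1}\,I(Y;X\mid\Lambda,\Gamma=\gamma).
\end{equation}
Since $N/K\ge\sqrt N$, a Chernoff bound shows that this supposition fails with probability at most $K\exp(-\sqrt N/3)$.

\emph{Planting the layout.}
Modify the experiment by choosing $U=U_1$ and $\kappa$ uniformly, and drawing the points of $U$ from cell $\kappa$. Let $P_1$ consist of the candidates outside $U$ that lie in an earlier cell, or lie in cell $\kappa$ and have label~$1$. Let $P_2$ consist of the rest. This gives exactly the required distribution of the layout.

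Conditional on $\Gamma$, the points, labels and ballot have the same law as before. A pair $(U,\gamma)$ with $U$ in one cell now has probability $\binom Nr^{-1}K^{r-1}\cdot K^{-N}$. Using \eqref{eq:scales}, \eqref{eq:cells} and $\iota\le r\log3$, the planted experiment therefore satisfies
\[
\E\,\iota(U,\Gamma)\le\vartheta:=\frac{(2N)^{r-1}}{\binom Nr}\cdot\frac bT+N^{r/2}\exp(-\sqrt N/3)\,r\log3.
\]
This $\vartheta$ has the stated order.

\emph{Finding a common ballot.}
Let $\zeta$ consist of $e$, $U$, $\Gamma$ and the labels outside $U$. It determines $P_1$ and $P_2$. Given $\zeta$, let $\nu_\psi$ be the law of $Y$ conditional on $X_U=\psi$, and let $\nu^\phi$ be its law conditional on $\Lambda_U=\phi$. Further conditioning on $\Lambda_U$ does not change $\nu_\psi$. Thus $\E\,\iota(U,\Gamma)$ is the expected Kullback--Leibler divergence of $\nu_{X_U}$ from $\nu^{\Lambda_U}$. Every compatible pair $(\psi,\phi)$ has probability at least $6^{-r}$ given $\zeta$. By the inequalities of Pinsker and Jensen, each such pair satisfies
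\[
\E_\zeta\TV(\nu_\psi,\nu^\phi)\le\sqrt{6^r\vartheta},
\]
where $\TV$ is total variation distance. The all-middle vector $\psi_0$ is compatible with every $\phi$. It follows that $\E_\zeta\TV(\nu_\psi,\nu_{\psi_0})\le2\sqrt{6^r\vartheta}$ for every $\psi$.

For $Z\subseteq U$, let $\psi(Z)$ place $Z$ on the right and $U\setminus Z$ on the left. Within cell $\kappa$, no member of $P_2$ is on the left and no member of $P_1$ is on the right. So every ranking arising from $\zeta$ and $X_U=\psi(Z)$ has the three properties required for $Z$. A ballot in the support of all $2^r$ laws $\nu_{\psi(Z)}$ is therefore flexible. If there is no such ballot, then $\sum_Z\TV(\nu_{\psi(Z)},\nu_{\psi_0})\ge1$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Choose $r\ge2$ with $5/(2r+1)\le\epsilon$. If $c_\epsilon$ is small enough and $n$ is large enough, the probability in Lemma~\ref{lem:information} is below $1/(2r)$. Some layout then gives all $2r$ voters a flexible ballot, and Lemma~\ref{lem:flexible} applies.
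\end{proof}

\section{Reducing metrics for tiered ballots}\label{sec:reduce}

Fix $k,\beta,\delta$ as in Theorem~\ref{thm:tiers}, and a profile of tiered ballots. Each ballot is an ordered partition of $\C$. Its first $k$ tiers are singletons, and all its tiers have size at most $\beta$. From now on, $a\succ_v a'$ means that $a$ is in an earlier tier than $a'$. Let $\pos_v(a)$ be the position of $a$ if it is among the top $k$, and $\infty$ otherwise. The \emph{approval} of $a$ is $t_a=\Pr[\pos_v(a)\le k]$.

This section reduces a metric that witnesses high distortion to a few inequalities about the profile.

\subsection{The anchor}

The bound on the size of a tier lets us find a set of candidates that is too large to hide inside one.

\begin{lemma}\label{lem:anchor}
There are a set $P\subseteq\C$ and a candidate $p\in P$ with the following properties.
\begin{enumerate}
\item[(a)] Call $v$ \emph{regular} if $p\succ_v a$ for more than $\beta$ candidates $a\in P$. At most a $\delta/2$ fraction of the voters are not regular.
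\item[(b)] For every candidate $w$ and every $H\subseteq\C$,
\begin{align*}
&\Pr\bigl[w\succ_v a\text{ for some }a\in P,\text{ and }\{a:w\succ_v a\}\subseteq H\bigr]\\
&\qquad\le\Pr\bigl[\text{the top $k$ of $v$ meets }H\bigr]+\delta/2.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Extend each ballot to a full ranking arbitrarily. Give candidate $a$ weight $t_a/k$ and each voter a budget of $1/|V|$, so that both totals are $1$. The voters act in turn. Each spends her budget continuously to reduce the weight of her lowest-ranked candidate of positive weight. Stop when the total weight is $\delta/2$, and let $P$ be the set of candidates whose weight is still positive. No weight exceeds $1/k$, so $|P|\ge\delta k/2$.

In any voter's extended ranking, each member of $P$ other than the last $2\beta$ is in an earlier tier than more than $\beta$ members of $P$. By averaging, some $p\in P$ fails this condition for at most a fraction $2\beta/|P|\le4\beta/(\delta k)=\delta/2$ of the voters. This proves (a).

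A voter spends only on candidates that her extended ranking does not place before any member of $P$. A voter counted on the left of (b) therefore spends only on $H$. The initial weight of $H$ is at most the probability on the right, and the total unspent budget is $\delta/2$.
\end{proof}

Fix this $P$ and this $p$, which we call the \emph{anchor}.

\begin{definition}[Deficit]
A voter $v$ \emph{buries} a candidate $a$ if $\pos_v(a)=\infty$, $p\succ_v a$, and there is no $a'\in P$ with $a\succ_v a'$. The \emph{deficit} $u_a$ is the fraction of voters who bury $a$.
\end{definition}

A voter who buries $c$ also buries every candidate in the same or a later tier. Consequently
\begin{equation}\label{eq:deficit}
u_p=0,\qquad u_a\le\Pr[p\succ_v a],\qquad u_c\le u_w+\Pr[w\succ_v c].
\end{equation}

\subsection{Bad candidates}

\begin{definition}[Challengers]
A candidate $w$ is \emph{bad} if there are a consistent metric $d$ and a candidate $c$ with
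\[
C_d(w)-4C_d(c)>2\delta\,d(w,c).
\]
For each bad $w$ we fix one such pair $(d,c)$, and call $c$ the \emph{challenger} of $w$.
\end{definition}

Since $d(w,c)\le C_d(w)+C_d(c)$, a candidate that is not bad has distortion at most
\begin{equation}\label{eq:notbad}
\frac{4+2\delta}{1-2\delta}\le4+20\delta.
\end{equation}

Let $w$ be bad. Then $d(w,c)>0$, and we scale so that $d(w,c)=1$. Define
\[
x_a=\min\{1,d(a,c)\},\qquad y_v=d(v,c),\qquad z_v=\min_{a:\,w\succeq_v a}x_a,\qquad h_v=\max_{a:\,a\succeq_v c}x_a.
\]
If $a\succeq_v a'$, then $d(a,c)\le d(v,a)+y_v\le d(v,a')+y_v\le d(a',c)+2y_v$. Hence
\begin{equation}\label{eq:inversion}
x_a-x_{a'}\le2y_v\quad\text{whenever }a\succeq_v a';\qquad\text{in particular,}\quad \max\{h_v,\,1-z_v\}\le2y_v.
\end{equation}
If $w\succeq_v a$, then $d(v,w)\le y_v+d(a,c)$. So $d(v,w)\le y_v+z_v$, and badness gives
\begin{equation}\label{eq:bad}
\E[z_v-3y_v]>2\delta.
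\end{equation}

Let $x_{(i)}$ be the $i$th smallest coordinate of $x$, with $x_{(0)}=0$. For $0\le i\le k$,
\begin{equation}\label{eq:positions}
\begin{aligned}
\pos_v(c)\ge i&\ \Longrightarrow\ h_v\ge x_{(i)},\\
\pos_v(a)\le i&\ \Longrightarrow\ a\succeq_v a'\text{ for some $a'$ with }x_{a'}\le x_{(i)}.
\end{aligned}
\end{equation}
Indeed, in the first case at least $i$ candidates $a'$ satisfy $a'\succeq_v c$. In the second, at most $i-1$ candidates $a'$ fail $a\succeq_v a'$.

\subsection{Passing to the challenger}

For a candidate $q$, which serves as a proxy, and an integer $j\le k$, define the \emph{support}
\[
m(a;q,j)=\Pr\bigl[a\succ_v q\ \text{ or }\ \pos_v(a)\le j\bigr].
\]
For $j\le0$ this is just $\Pr[a\succ_v q]$. The next lemma limits the support $\ell$ that can be lost in passing from $w$ to its challenger, even when $j$ is lowered by one. A positive loss must be paid for by a gain in approval or a drop in deficit.

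\begin{lemma}\label{lem:step}
Let $w$ be bad with challenger $c$. Let $q\in\C$, $1\le J\le k$ and $0\le j\le J$. Put
\[
\Delta=\tfrac12-\Pr[\pos_v(w)\le J],\qquad\Delta'=\tfrac12-\Pr[\pos_v(c)\le J].
\]
Assume that
\begin{enumerate}
\item[(H1)] $m(c;q,j-1)\le\frac13$;
\item[(H2)] $w=q$, or $1-m(w;q,j)\le\frac32\Pr[\pos_v(q)\ge J]$;
\item[(H3)] $\Delta\le\frac1{10}$, or both $J=k$ and $u_w\le t_w/2$.
\end{enumerate}
Then $w\ne q$, and there are real numbers $\eta\ge0$ and $\ell\le\eta$ such that
\begin{enumerate}
\item[(C1)] $m(c;q,j-1)\ge m(w;q,j)-\ell$ and $\Delta'\le\Delta+\ell$;
\item[(C2)] $\eta+\frac32\ell<\Delta$.
\end{enumerate}
If $J=k$, the same numbers also satisfy the following.
\begin{enumerate}
\item[(C3)] $\Delta'+\ell+\frac12\eta<u_w$. In particular, $\Delta'+\frac32\ell<u_w$.
\item[(C4)] Suppose that $\Pr[p\succ_v w]\le\frac12$, and that $\Pr[p\succ_v w]\le\frac16$ if $\Delta>\frac1{10}$. Then either $u_c\le\eta$, or both $\eta+\frac32\ell<0$ and $u_c\le u_w+\eta$.
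\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E[z_v]=\int_0^1N(\tau)\,d\tau$, where $N(\tau)=\Pr[z_v>\tau]$. We will spread each voter's budget $3y_v$ over the levels $\tau$, and use \eqref{eq:bad} to find a level that is not paid for.

\emph{Voters.}
Set $\omega=0$ if $\Delta\le\frac1{10}$, and $\omega=1$ otherwise. Define
\[
\theta=x_{(J)},\qquad\xi=\max\{x_q,x_{(j)}\},\qquad M_v=\max\{x_a:\pos_v(a)\le J\}\ge\theta,
\]
and the sets
\begin{align*}
E&=\{v:\pos_v(w)\le J\},& W&=\{v:w\succ_v q\text{ or }\pos_v(w)\le j\},\\
F&=\{v:\pos_v(c)\le J\},& A&=\{v:c\succ_v q\text{ or }\pos_v(c)<j\},\\
L&=\{v:\pos_v(q)\ge J\},& S&=\{v:w\succ_v c\}.
\end{align*}
Write $s=\Pr[S]$. Since $w\ne c$,
\begin{equation}\label{eq:inclusions}
W\setminus A\subseteq S,\qquad E\setminus F\subseteq S,\qquad S\cap F\subseteq E.
\end{equation}
By \eqref{eq:positions}, $z_v\le\theta$ on $E$ and $z_v\le\xi$ on $W$. Also $z_v=0$ on $S$, $M_v=1$ on $E$, and $h_v\ge M_v$ outside $F$. For $\tau<1$, put
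\begin{gather*}
Y_\tau=S\cup\{v\notin F:h_v>\tau\},\qquad Q_\tau=\{v\in A\cap F:M_v\le\tau\},\\
G_\tau=Q_\tau\setminus W,\qquad X_\tau=Q_\tau\cap W.
\end{gather*}
The set $Q_\tau$ is disjoint from $E$, and hence from $Y_\tau$.

\emph{Levels.}
Let $\alpha^-=\min\{\theta,\xi\}$, $\alpha^+=\max\{\theta,\xi\}$ and $\rho=\min\{\alpha^-,1-\alpha^+\}$. The following five sets partition $[0,1)$. On each we define a charge $\varphi_v(\tau)$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}ll@{}}
\toprule
Levels & Charge $\varphi_v(\tau)$\\
\midrule
$T_0=[0,\rho)$ & $0$\\
$T_1=[\rho,\alpha^-)$ & $\frac32\one[v\notin A]$\\
$T_2=[\alpha^-,\theta)$ & $\frac32\one[v\in L]$\\
$T_3=[\alpha^+,\alpha^++\rho)$ & $3$ on $Y_\tau$;\quad $0$ on $G_\tau$;\quad $\frac32-\omega$ on $X_\tau$;\quad $\frac32$ otherwise\\
$T_4=[\theta,1)\setminus T_3$ & $\frac32\one[v\in E]+\omega\one[v\notin E,\ M_v>\tau]$\\
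\bottomrule
\end{tabular}
\end{center}
Every voter can afford her charges:
\begin{equation}\label{eq:charge}
\int_0^1\varphi_v(\tau)\,d\tau\le3y_v.
\end{equation}
This follows from \eqref{eq:inversion} by a case check, given in full in Appendix~\ref{app:charge}.

On $T_0$ we have $N(\tau)\le1-s$. On $T_1$, (H1) gives $N(\tau)\le1\le\E[\varphi_v(\tau)]$. If $T_2$ is nonempty, it equals $[\xi,\theta)$ and $x_q<1$, so $w\ne q$. There (H2) gives $N(\tau)\le1-\Pr[W]\le\E[\varphi_v(\tau)]$.

To handle $T_4$, we first note that
\begin{equation}\label{eq:tokens}
N(\tau)\le u_w+\Pr[M_v>\tau]+\delta\qquad\text{if $J=k$ and $\tau\ge\theta$.}
\end{equation}
A voter with $z_v>\tau$ has $\pos_v(w)=\infty$. Those who prefer $w$ to a member of $P$ are bounded by Lemma~\ref{lem:anchor}(b), with $H=\{a:x_a>\tau\}$. Each of the others either buries $w$ or is not regular. This proves \eqref{eq:tokens}.

Now let $\tau\in T_4$. If $\omega=0$, then $\Pr[E]\ge\frac25$, so $N(\tau)\le1-\Pr[E]\le\frac32\Pr[E]=\E[\varphi_v(\tau)]$. If $\omega=1$, then $J=k$ and $\E[\varphi_v(\tau)]=t_w/2+\Pr[M_v>\tau]$. In that case (H3) and \eqref{eq:tokens} give $N(\tau)\le\E[\varphi_v(\tau)]+\delta$.

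Since $T_0$ and $T_3$ both have length $\rho$, these bounds combine with \eqref{eq:bad} and \eqref{eq:charge} to give
\[
\int_{T_3}\bigl(1-s+N(\tau)-\E[\varphi_v(\tau)]\bigr)\,d\tau>\delta.
\]
Thus $\rho>0$, which forces $x_q<1$ and $w\ne q$. Moreover, the integrand exceeds $\delta$ at some $\tau\in T_3$. Fix this level and set
\[
\eta=\Pr[Y_\tau],\qquad g=\Pr[G_\tau],\qquad\chi=\Pr[X_\tau],\qquad\ell=s-g,\qquad N^*=N(\tau)+\omega\chi.
\]
Then $\ell\le s\le\eta$ and $\E[\varphi_v(\tau)]=\frac32(1+\eta-g)-\omega\chi$. Therefore
\begin{equation}\label{eq:critical}
N^*>\tfrac12+\delta+s+\tfrac32(\eta-g)\ \ge\ \tfrac12+\delta+\eta+\tfrac32\ell.
\end{equation}

\emph{Conclusions.}
The set $G_\tau$ lies in both $A\setminus W$ and $F\setminus E$. With \eqref{eq:inclusions}, this gives (C1). The other three conclusions come from three upper bounds on $N^*$.

First, $z_v\le\tau$ on the disjoint sets $E$ and $X_\tau$. So $N^*\le1-\Pr[E]=\frac12+\Delta$, and \eqref{eq:critical} gives (C2).

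Second, let $J=k$. A voter with $M_v>\tau$ lies in $Y_\tau$ or in $F\setminus Q_\tau$, so $\Pr[M_v>\tau]\le\eta+\frac12-\Delta'-g-\chi$. By \eqref{eq:tokens},
\[
N^*\le u_w+\eta+\tfrac12-\Delta'-g+\delta.
\]
The first inequality of \eqref{eq:critical} now gives $u_w-\Delta'>s+\frac12(\eta-g)\ge\ell+\frac12\eta$, which is (C3).

Third, suppose that more than $\beta$ members $a$ of $P$ have $x_a>\tau$. A voter who buries $c$ places none of them in a later tier than $c$, and they cannot all share the tier of $c$. Hence she lies in $Y_\tau$, and $u_c\le\eta$. Suppose instead that at most $\beta$ members of $P$ have $x_a>\tau$. Each regular voter then has $p\succ_v a$ for some $a$ with $x_a\le\tau$. If she also has $z_v>\tau$, then $w\not\succ_v a$, and so $p\succ_v w$. Thus $N(\tau)\le\Pr[p\succ_v w]+\delta$. Since $\chi\le\Pr[A]\le\frac13$, the assumption in (C4) gives $N^*\le\frac12+\delta$. Then \eqref{eq:critical} gives $\eta+\frac32\ell<0$, and \eqref{eq:deficit} gives $u_c\le u_w+s\le u_w+\eta$.
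\end{proof}

\section{An upper bound of 4 for tiered ballots}

From here on we need no metrics, only Lemma~\ref{lem:step}. Write $\Delta_a=\frac12-t_a$. Call $a$ \emph{light} if $\Delta_a>0$, and \emph{heavy} otherwise.

We will see that challengers cannot form a cycle of heavy candidates. They can form a cycle of light ones, as happens within $U_1$ in Table~\ref{tab:example} if side~1 is made larger. The anchor is chosen to keep us away from such cycles. To prove that it does, we maintain enough support against each relevant light candidate, together with a reserve for future losses.

\begin{definition}[Safety]
The \emph{quota} of a light candidate $q$ is $\gamma_q=\max\{0,\frac14-\frac32\Delta_q\}$. The \emph{reserve} of a heavy candidate is $R_a=0$, and that of a light candidate is
\[
R_a=\min\Bigl\{\Delta_a,\ \max\bigl\{\tfrac25\Delta_a,\ \tfrac13(\Delta_a+u_a)\bigr\}\Bigr\}.
\]
For light $q$, a candidate $a$ is \emph{$(q,j)$-safe} if $m(a;q,j)\ge\gamma_q+R_a$. Finally, let
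\[
\Pi=\bigl\{q\text{ light}:\ \Pr[p\succ_v q]\ge\max\{\gamma_q,\tfrac12-4\Delta_q\}\bigr\}.
\]
A candidate is \emph{protected} if it is $(q,0)$-safe for every $q\in\Pi$.
\end{definition}

The quota satisfies $1-\gamma_q\le\frac32(1-t_q)$, so support at least $\gamma_q$ implies (H2) for $J=k$. Being $(q,-1)$-safe is the same as being $(q,0)$-safe. A light candidate $q$ has $R_q>0$, so it is never $(q,0)$-safe. In particular, protected candidates lie outside $\Pi$.

\begin{lemma}\label{lem:outside}
If $a\notin\Pi$, then $t_a>\frac13$ and $R_a\le\frac1{12}$. Hence, for light $q$, support $m(a;q,j)\ge\frac13$ makes $a$ $(q,j)$-safe. If $a$ is also light, then $\Pr[p\succ_v a]<\frac12$, and $\Pr[p\succ_v a]<\frac1{10}$ when $\Delta_a>\frac1{10}$.
\end{lemma}

\begin{proof}
The first sentence is clear for heavy $a$. For light $a$ we have
\[
u_a\le\Pr[p\succ_v a]<\max\{0,\ \tfrac14-\tfrac32\Delta_a,\ \tfrac12-4\Delta_a\}.
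\]
This gives both probability bounds. It also forces $\Delta_a<\frac16$, that is, $t_a>\frac13$. If $\Delta_a\le\frac1{12}$, then $R_a\le\frac1{12}$. Otherwise $\frac25\Delta_a<\frac1{15}$ and $\Delta_a+u_a<\max\{\frac14-\frac12\Delta_a,\frac12-3\Delta_a\}\le\frac14$, so again $R_a\le\frac1{12}$. The claim about safety follows from $\gamma_q\le\frac14$.
\end{proof}

\begin{lemma}\label{lem:start}
If the anchor $p$ is bad, its challenger $c$ is protected.
\end{lemma}

\begin{proof}
Let $q\in\Pi$, and suppose first that $m(c;q,0)\le\frac13$. Apply Lemma~\ref{lem:step} with $w=p$, $J=k$ and $j=0$. Hypothesis (H2) holds because $q\in\Pi$, and (H3) holds because $u_p=0$.

If $c$ is light, (C3) gives $-\ell>\Delta_c\ge R_c$. By (C1), $m(c;q,0)\ge\gamma_q+R_c$.

If $c$ is heavy, we need only $m(c;q,0)\ge\gamma_q$. Counting approvals gives $m(c;q,0)\ge t_c-t_q=\Delta_q-\Delta_c$. When $\Delta_q\ge\frac1{10}$, this is at least $\Delta_q\ge\gamma_q$. Otherwise, (C3) shows that it is at least $\Delta_q+\frac32\ell$. Averaging this bound with (C1),
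\[
m(c;q,0)\ge\tfrac25\bigl(\Delta_q+\tfrac32\ell\bigr)+\tfrac35\bigl(\tfrac12-4\Delta_q-\ell\bigr)=\tfrac3{10}-2\Delta_q\ge\gamma_q.
\]

So $c$ is $(q,0)$-safe whenever $q\in\Pi$ and $m(c;q,0)\le\frac13$. This rules out $c\in\Pi$, since we could then take $q=c$. Lemma~\ref{lem:outside} now gives safety for the remaining $q\in\Pi$.
\end{proof}

\begin{lemma}\label{lem:persist}
Let $w$ be protected and bad, with challenger $c$. If $q$ is light, $0\le j\le k$, and $w$ is $(q,j)$-safe, then $c$ is $(q,j-1)$-safe. In particular, $c$ is protected.
\end{lemma}

\begin{proof}
It suffices to treat the case $m(c;q,j-1)\le\frac13$. As in the previous proof, that case rules out $c\in\Pi$, and Lemma~\ref{lem:outside} then covers larger supports.

Apply Lemma~\ref{lem:step} with $J=k$. Safety gives (H2). Since $w\notin\Pi$, Lemma~\ref{lem:outside} gives (H3): if $\Delta_w>\frac1{10}$, then $u_w<\frac1{10}<t_w/2$. By (C1), it remains to show that
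\begin{equation}\label{eq:reserve}
\ell+R_c\le R_w.
\end{equation}
From (C2) and $\ell\le\eta$ we get $\ell<\frac25\Delta_w$. If $w$ is heavy, then $\ell<0$, so $c$ is heavy by (C1), and \eqref{eq:reserve} holds. If $w$ is light and $c$ is heavy, it holds because $R_w\ge\frac25\Delta_w$.

Suppose both are light. By Lemma~\ref{lem:outside}, (C4) applies. In its second alternative, $\ell<-\frac23\eta$, so $\Delta_c\le\Delta_w$, and $u_c\le u_w+\eta$. Hence $R_c\le R_w+\eta/3$, which gives \eqref{eq:reserve}.

In the first alternative we have
\[
u_c\le\eta,\qquad\Delta_c\le\Delta_w+\ell,\qquad\eta+\tfrac32\ell<\Delta_w,\qquad\Delta_c+\tfrac32\ell<u_w.
\]
Together with $\ell\le\eta$ and $\ell<\frac25\Delta_w$, these give
\begin{align*}
\ell+\tfrac13(\Delta_c+u_c)&\le\tfrac13\bigl(\eta+\tfrac32\ell\bigr)+\tfrac13\bigl(\Delta_c+\tfrac32\ell\bigr)<\tfrac13(\Delta_w+u_w),\\
\ell+\tfrac13(\Delta_c+u_c)&\le\tfrac13(\Delta_w+4\ell+\eta)\le\tfrac13\Delta_w+\tfrac23\bigl(\eta+\tfrac32\ell\bigr)<\Delta_w,\\
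\ell+\tfrac25\Delta_c&\le\ell+\tfrac13\bigl(u_w-\tfrac32\ell\bigr)+\tfrac1{15}(\Delta_w+\ell)<\tfrac13u_w+\tfrac{22}{75}\Delta_w,\\
\ell+\tfrac25\Delta_c&\le\tfrac25\Delta_w+\tfrac75\ell<\tfrac{24}{25}\Delta_w.
\end{align*}
Therefore $\ell+R_c\le\min\{\Delta_w,\frac13(\Delta_w+u_w)\}\le R_w$.
\end{proof}

\begin{lemma}\label{lem:cycle}
There is no cycle of heavy bad candidates in which each is followed by its challenger.
\end{lemma}

\begin{proof}
For a heavy candidate $a$, let its \emph{median} be the least $i\le k$ with $\Pr[\pos_v(a)\le i]\ge\frac12$. Given such a cycle, choose a candidate $q$ on it with the largest median, and let $J$ be that median. Then $\Pr[\pos_v(q)\ge J]>\frac12$, and $\Pr[\pos_v(w)\le J]\ge\frac12$ for every $w$ on the cycle.

Suppose that $w$ is on the cycle, and that $w=q$ or $m(w;q,0)\ge\frac14$. We claim that its challenger $c$ has $m(c;q,0)\ge\frac14$. If not, Lemma~\ref{lem:step} applies with this $J$ and $j=0$, and with $\Delta\le0$. It gives $w\ne q$, and (C2) gives $\ell<0$. Then (C1) yields $m(c;q,0)>m(w;q,0)\ge\frac14$, a contradiction.

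Starting at $q$ and going once around the cycle, we conclude that $m(q;q,0)\ge\frac14$. But $m(q;q,0)=0$.
\end{proof}

We can now prove the upper bounds.

\begin{proof}[Proof of Theorem~\ref{thm:tiers}]
Suppose every candidate is bad. Let $w_0=p$, and let $w_{i+1}$ be the challenger of $w_i$. By Lemmas~\ref{lem:start} and~\ref{lem:persist}, $w_i$ is protected for all $i\ge1$.

For every light $q$ we have $m(w_1;q,k)\ge t_{w_1}>\frac13$, so $w_1$ is $(q,k)$-safe by Lemma~\ref{lem:outside}. Each application of Lemma~\ref{lem:persist} lowers the position by one. Hence, for all $i\ge k+1$, the candidate $w_i$ is $(q,0)$-safe for every light $q$. No light candidate has this property, so all these $w_i$ are heavy. The sequence eventually repeats, contradicting Lemma~\ref{lem:cycle}.

Some candidate is therefore not bad, and \eqref{eq:notbad} bounds its distortion. For ballots that are partial orders, a candidate of minimum distortion can be found in polynomial time by solving a linear program for each ordered pair of candidates~\cite{GKM,AFP}.
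\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take $k=\lceil n/\log n\rceil$ and $\beta=\lfloor k/(8\log^2n)\rfloor$. For large $n$, we have $\beta\ge1$ and $\delta\le1/\log n\le\frac14$, so Theorem~\ref{thm:tiers} gives the stated distortion. Listing the top $k$ takes $O(n)$ bits. There are $O(\log^3n)$ other tiers, so naming the tier of every remaining candidate takes at most $3n\log\log n+O(n)$ bits.
\end{proof}

\section{Discussion}

In the deterministic one-round ordinal model, full rankings give distortion $3$, any loss of information costs more than $0.41$, and a superconstant factor of compression costs at least $1-o(1)$. Once that last cost is paid, further compression down to $4n\log\log n$ bits is asymptotically free.

Two ranges remain open. The first is between $n$ and $n\log\log n$ bits. Our argument needs the exactly ranked prefix to be longer than every tier. Ballots whose tiers grow geometrically use only $O(n)$ bits, and we do not know whether they achieve $4+\epsilon$. The second is between distortions $3.41$ and $4$. We have not shown that Theorem~\ref{thm:lossy} is tight, and our constant $c_\epsilon$ decays rapidly as $\epsilon\to0$. It would be interesting to know what fraction of the $\log n!$ bits is needed for each guarantee in this range.

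\section*{AI Disclosure}

This paper, including its proofs, was written by Claude, an AI model. No proof relies on a computer calculation, and none has been formally verified.

\begin{thebibliography}{99}
\small

\bibitem{AFP} I.~Anagnostides, D.~Fotakis, and P.~Patsilinakos. Metric-distortion bounds under limited information. \emph{Journal of Artificial Intelligence Research}, 74:1449--1483, 2022.

\bibitem{ABEPS} E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron. Approximating optimal social choice under metric preferences. \emph{Artificial Intelligence}, 264:27--51, 2018.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{Journal of Computer and System Sciences}, 68(4):702--732, 2004.

\bibitem{CR} M.~Charikar and P.~Ramakrishnan. Metric distortion bounds for randomized social choice. In \emph{SODA}, 2022.

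\bibitem{CRTW} M.~Charikar, P.~Ramakrishnan, Z.~Tan, and K.~Wang. Metric distortion for tournament voting and beyond. In \emph{EC}, 2025.

\bibitem{CRWW} M.~Charikar, P.~Ramakrishnan, K.~Wang, and H.~Wu. Breaking the metric voting distortion barrier. \emph{Journal of the ACM}, 71(6), 2024.

\bibitem{CCW} G.~Chen, Y.~Cheng, and A.~Wang. Tree Plurality Veto: Voting in few rounds with efficient communication and low metric distortion. arXiv:2610.24456, 2026.

\bibitem{EHM} S.~Ebadian, D.~Halpern, and E.~Micha. Metric distortion with elicited pairwise comparisons. In \emph{IJCAI}, 2024.

\bibitem{FP} F.~Frank and J.~Peters. A constant metric distortion protocol for approval voting given plurality polls. arXiv:2608.28340, 2026.

\bibitem{GHS} V.~Gkatzelis, D.~Halpern, and N.~Shah. Resolving the optimal metric distortion conjecture. In \emph{FOCS}, 2020.

\bibitem{GKM} A.~Goel, A.~K. Krishnaswamy, and K.~Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. In \emph{EC}, 2017.

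\bibitem{Kempe} D.~Kempe. Communication, distortion, and randomness in metric voting. In \emph{AAAI}, 2020.

\bibitem{KK} F.~E. Kizilkaya and D.~Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. In \emph{IJCAI}, 2022.

\bibitem{KK25} F.~E. Kizilkaya and D.~Kempe. $k$-Approval Veto: A spectrum of voting rules balancing metric distortion and minority protection. arXiv:2507.17981, 2025.

\bibitem{LW} J.~Lin and C.~Wang. Improved metric distortion bounds for deterministic weighted-tournament voting rules. arXiv:2608.15247, 2026.

\bibitem{MPSW} D.~Mandal, A.~D. Procaccia, N.~Shah, and D.~P. Woodruff. Efficient and thrifty voting by any means necessary. In \emph{NeurIPS}, 2019.

\bibitem{PR} A.~D. Procaccia and J.~S. Rosenschein. The distortion of cardinal preferences in voting. In \emph{Cooperative Information Agents X}, 2006.

\bibitem{SZ} A.~Sun and D.~Zhu. Deterministic metric distortion of top-2 voting. arXiv:2607.03564, 2026.

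\end{thebibliography}

\appendix

\section{Proof of the charging inequality}\label{app:charge}

We prove \eqref{eq:charge}, in the notation of the proof of Lemma~\ref{lem:step}. Fix a voter $v$ and write $\Phi=\int_0^1\varphi_v(\tau)\,d\tau$. Put $\alpha_v=\alpha^-$ if $v\in L$, and $\alpha_v=\theta$ otherwise. Then
\begin{equation}\label{eq:three}
2y_v\ge\max\{h_v,\ 1-z_v,\ M_v-\alpha_v\}.
\end{equation}
The first two bounds are in \eqref{eq:inversion}. For the third, let $a$ attain $M_v$. By \eqref{eq:inversion} and \eqref{eq:positions}, $2y_v\ge M_v-\theta$. If $v\in L$, then also $a\succeq_v q$, so $2y_v\ge M_v-x_q\ge M_v-\xi$.

\emph{Case 1: $v\in S$.}
Here $2y_v\ge1$, and $\Phi\le\frac32(1-2\rho)+3\rho=\frac32$.

\emph{Case 2: $v\notin S\cup F$.}
Then $v\notin E$ and $h_v\ge M_v\ge\theta$. The charges below $\theta$ total at most $\frac32(\theta-\rho)$. For $\tau\ge\theta$ we have $\varphi_v(\tau)\le\frac32\one[\tau<h_v]+\frac32\one[\tau\in T_3]$. Hence $\Phi\le\frac32h_v$.

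In all remaining cases $v\in F\setminus S$. Such a voter is never in $Y_\tau$, so $\varphi_v\le\frac32$ everywhere. Her charge vanishes on $[\alpha^-,\alpha_v)$, and at the levels $\tau\ge M_v$ of $T_4$. It is enough to show that her charge is supported on a set of length at most $2y_v$. We do so in every case except the very last.

\emph{Case 3: $M_v>\alpha^++\rho$.}
Then $\rho<1-\alpha^+$, so $\rho=\alpha^-$ and $T_1$ is empty. The charge is supported on $[\alpha_v,M_v)$, and \eqref{eq:three} applies.

From now on $M_v\le\alpha^++\rho$, so there is no charge above $T_3$.

\emph{Case 4: $v\notin A$.}
Since $c$ is in a singleton tier, $q\succeq_v c$. Also $\pos_v(c)\ge j$. Hence $h_v\ge\xi$. If $v\in L$, then $\pos_v(c)\ge\pos_v(q)\ge J$, so $h_v\ge\theta$ as well. The charge is supported on $T_1\cup[\alpha_v,\alpha^++\rho)$, which has length $\alpha^-+\alpha^+-\alpha_v$. This equals $\xi$ if $v\notin L$, and $\alpha^+$ if $v\in L$. Either way it is at most $h_v$.

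\emph{Case 5: $v\in A\setminus W$.}
There is no charge on $T_1$. At the levels $\tau\ge M_v$ of $T_3$, the voter lies in $G_\tau$ and is not charged. The charge is again supported on $[\alpha_v,M_v)$.

\emph{Case 6: $v\in A\cap W$.}
There is no charge on $T_1$, and $2y_v\ge1-z_v\ge1-\xi\ge\rho$. If $\xi\le\theta$, the charge is supported on $[\xi,1)$. If $\theta<\xi$ and $v\in E$, it is supported on $[\theta,1)$, and $z_v\le\theta$. Finally, if $\theta<\xi$ and $v\notin E$, then
\[
\varphi_v(\tau)=\omega\one[\theta\le\tau<M_v]+\bigl(\tfrac32-\omega\bigr)\one[\tau\in T_3].
\]
In this case $\Phi=\omega(M_v-\theta)+(\frac32-\omega)\rho\le\frac32\cdot2y_v$. This proves \eqref{eq:charge}. \qed

\end{document}
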